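# Direct and Indirect Causal Excursion Effects with Many Moderators: The Sharp Dimension Threshold for Clustered Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Summary.** Tailoring a mobile health intervention requires knowing which features of a person's context modify its effect. For micro-randomized trials with $M$ clusters and binary outcomes, Shi, Wu and Dempsey (2022) established root-$M$ asymptotic normality for direct and pairwise indirect excursion effects when the number $q$ of moderator features is fixed. We show that their estimator can lose this property once $q$ is of order $\sqrt M$. We construct a corrected estimator that keeps the same limit law for every $q=o(M)$. The features are assumed sub-Gaussian, but no sparsity is imposed and interference within clusters is unrestricted. The threshold is sharp: without $q=o(M)$, no estimator of the direct effect has this limit law throughout the model. When moderators vary independently across the $G$ members of a cluster, the direct-effect result extends to $q=o(MG/\log M)$, which can far exceed the number of clusters. For the indirect effect, the rate improves from $M^{-1/2}$ to the optimal $\{M(G-1)\}^{-1/2}$.

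**Key words:** Binary outcome; Clustered data; Effect moderation; High-dimensional inference; Interference; Micro-randomized trial.

## 1. Introduction

Phones and wearable sensors record many aspects of a person's situation, any of which might determine whether a prompt is useful. A micro-randomized trial (MRT) randomizes such prompts repeatedly, and causal excursion effects describe how their impact depends on chosen moderators (Boruvka et al., 2018).

For binary outcomes, Qian et al. (2021) modeled these effects on the log relative risk scale. Shi, Wu and Dempsey (2022), hereafter SWD, extended the analysis to clusters whose members affect one another and respond similarly to treatment. Their main results, Lemmas 2 and 4, give normal limits for an estimator called C-EMEE as the number of clusters grows. The effect model has fixed dimension, and SWD list high-dimensional moderators as a problem for further research.

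### 1.1 Motivating Example

The Intern Health Study analyzed by SWD followed 1,565 interns in 42 specialties for six months. Such a trial has many person-days and many candidate moderators, but few clusters. Classical estimating-equation theory asks that the number of coefficients be small relative to the square root of the number of independent units, and $\sqrt{42}<7$.

This raises two questions. Can the square root be removed? And must moderators that differ between members of a cluster be counted against the number of clusters at all?

### 1.2 Main Contribution

We keep the estimands and the clustered design of SWD, and let the number of features, the cluster sizes and the study length change with $M$.

1. A corrected estimator has the sandwich limit law, with a consistent standard error, whenever $q=o(M)$ (Theorem 1). C-EMEE itself can fail at $q\asymp\sqrt M$.
2. For the direct effect, $q=o(M)$ is also necessary, and the order of our remainder term cannot be improved (Theorem 2).
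3. At the cost of a factor $\log M$, the dimension can be replaced by a measure of cluster leverage. This permits $q\gg M$.
4. The indirect effect is estimated at rate $\{M(G-1)\}^{-1/2}$ under arbitrary within-cluster interference, and this rate is optimal.

Section 2 reviews the setting and earlier work. Section 3 states the assumptions, and Section 4 presents the estimator and its limit theory. Section 5 establishes sharpness through three scenarios. A discussion follows, and all proofs are in the Supporting Information.

## 2. Preliminaries

### 2.1 Clustered Micro-Randomized Trials

We observe $M$ independent and identically distributed clusters. A cluster has $G$ members and $T$ decision times. Its history before the $t$th randomization is $H_t$, which includes the possibly random size $G$. Given $H_t$, the treatments $A_{t,j}\in\{0,1\}$ are drawn independently with known probabilities $p_{t,j}$.

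For $t\le T-\Delta+1$, the outcome $Y_{t,\Delta,j}\in\{0,1\}$ is a function of $H_{t+\Delta}$. It may depend on the treatments of every member. A reference policy $\pi$ for the intervening decisions enters through
$$W_{t,\Delta,j}=\prod_{u=t+1}^{t+\Delta-1}\frac{\pi_u(A_{u,j}\mid H_u)}{p_u(A_{u,j}\mid H_u)}.$$

### 2.2 Existing Estimands and Inferential Method

Let $(J,J')$ be a uniformly chosen pair of distinct members; the direct effect uses only a uniformly chosen $J$. Moderators $S$ are functions of $H_t$ and the chosen members. Under consistency, positivity and sequential ignorability, Lemma 1 of SWD identifies each effect as $\log\{m_1(t,s)/m_0(t,s)\}$. For the direct effect,
$$m_a(t,s)=E\big[E(W_{t,\Delta,J}Y_{t,\Delta,J}\mid H_t,J,A_{t,J}=a)\mid S_{t,J}=s\big].$$
For the pairwise indirect effect,
$$m_a(t,s)=E\big[E(W_{t,\Delta,J}W_{t,\Delta,J'}Y_{t,\Delta,J}\mid H_t,J,J',A_{t,J}=0,A_{t,J'}=a)\mid S_{t,J,J'}=s\big].$$

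One notation covers both. A *record* is a pair $(t,j)$ for the direct effect, and a triple $(t,j,j')$ with $j\ne j'$ for the indirect effect. Write $\langle\cdot\rangle$ for the average over the records of a cluster. Each record has an outcome $Y=Y_{t,\Delta,j}$, features $f=f_t(S)\in\mathbb R^q$, a chosen weight $\omega=\omega_t(S)\in(0,1]$, and an $H_t$-measurable working prediction $\mu$. Set

| Effect | $A$ | $p$ | $R$ |
|---|---|---|---|
| Direct | $A_{t,j}$ | $p_{t,j}$ | $\omega W_{t,\Delta,j}$ |
| Indirect | $A_{t,j'}$ | $p_{t,j'}$ | $\omega W_{t,\Delta,j}W_{t,\Delta,j'}(1-A_{t,j})/(1-p_{t,j})$ |

The cluster score is
$$U(\beta)=\Big\langle R\,\frac{A-p}{p(1-p)}\,\big(Ye^{-Af^\top\beta}-\mu\big)f\Big\rangle. \tag{1}$$
C-EMEE sets the sample mean of (1) to zero while fitting $\mu=\exp\{g_t(H_t)^\top\alpha\}$. In terms of SWD's numerator probabilities, $\omega=\tilde p(1-\tilde p)$ for the direct effect and $\omega=\tilde p(0,0)\tilde p(0,1)/\{\tilde p(0,0)+\tilde p(0,1)\}$ for the indirect effect.

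Put $Z=RAY/p$. Randomization gives, for any $\mu$,
$$\Psi(\beta):=EU(\beta)=E\langle\omega(m_1e^{-f^\top\beta}-m_0)f\rangle,\qquad Q(\beta):=-\nabla\Psi(\beta)=E\langle Ze^{-f^\top\beta}ff^\top\rangle .$$
If $\log(m_1/m_0)=f^\top\beta^\star$, the fixed-dimensional limit is $N(0,Q^{-1}WQ^{-1})$, where $Q=Q(\beta^\star)$ and $W=\operatorname{Var}U(\beta^\star)$.

**Remark 1.** Here $Q=E\langle\omega m_0ff^\top\rangle$. SWD display $Q$ with the working prediction in place of $m_0$. The two agree when the working model is correct, and we use the derivative in all cases.

### 2.3 Earlier Work on Growing Dimension

Later work on excursion effects allows flexible nuisance models but keeps the effect parameter of fixed dimension (Shi and Dempsey, 2025; Cheng, Bell and Qian, 2026). Bakshi, Dempsey and Panigrahi (2024) give inference after selecting a smaller moderation model.

For general estimating equations with $n$ independent observations, classical normal approximations require roughly $q^2=o(n)$ (He and Shao, 2000). Lin et al. (2024) show that the jackknife extends the range to about $n^{2/3}$. For smooth functionals, higher-order expansions permit powers of $n$ arbitrarily close to one (Koltchinskii and Li, 2023). For linear projection coefficients, Chang and Kuchibhotla (2026) reach $q\log^2n=o(n)$. These results use differing moment conditions. Proportional-dimension results such as Sur and Candès (2019) rely on Gaussian designs and have a different limiting variance.

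To our knowledge, the full range $q=o(n)$ has not been obtained for a nonlinear equation such as (1) with an unknown design distribution. One obstacle is that empirical higher derivatives need not concentrate in norm: a single observation can contribute $q^{k/2}/n$ to a derivative tensor with $k$ indices.

Our construction borrows several ideas. Correcting a pilot estimator by higher-order U-statistics follows Robins et al. (2008), and Kong and Valiant (2018) use unbiased estimates of matrix polynomials. Higher-order orthogonal moments (Mackey et al., 2018) are related. Tree expansions are classical (Butcher, 1963). To remove all logarithmic factors, we combine these with the Segal–Bargmann isometry (Bargmann, 1961), which converts the variance of each correction into a moment of Gaussian tensors.

## 3. Effect Models with Many Moderators

The cluster distribution, including $q$, $G$ and $T$, may depend on $M$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_k$ for the $L^k$ norm.

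**Assumption 1.** There is a $\beta^\star\in\mathbb R^q$ with $\Psi(\beta^\star)=0$.

This holds under the log-linear effect models of SWD. If those models are wrong, $\beta^\star$ is the usual working-model target.

**Assumption 2.** For a known constant $K$, we have $\Delta\le K$, $K^{-1}\le p_{t,j}\le1-K^{-1}$, $|\mu|\le K$, $|\beta^\star|\le K$, $Q\succeq K^{-1}I$, and
$$E\big\langle\exp\{(u^\top f)^2/K^2\}\big\rangle\le2\quad\text{for all }|u|=1 .$$

The last condition concerns a single random record. It does not restrict dependence between records or feedback from outcomes to later moderators. For fixed $q$ it holds whenever the features are bounded. Throughout, $C$ denotes constants depending only on $K$.

Define the *cluster leverage*
$$\lambda=\max\big\{1,\ (E\|\langle ff^\top\rangle\|^2)^{1/2}\big\}.$$

**Lemma 1.** *Under Assumption 2, $\lambda\le Cq$. For the direct effect with nonrandom $G$, suppose that at each time the members' feature vectors are independent and each satisfies the exponential bound in Assumption 2. Then $\lambda\le C(1+q/G)$. If they are also independent across times, $G$ may be replaced by $G(T-\Delta+1)$.*

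For the direct effect let $d=1$. For the indirect effect let $d$ be any known number with $1\le d\le G-1$ almost surely. The effective dimension is
$$\kappa=\min(q,d\lambda).$$

**Lemma 2.** *Under Assumptions 1 and 2, there are constants $0<2c_1\le C_1$ and $C_2$, depending only on $K$, such that $c_1I\preceq Q(\beta)\preceq C_1I$ for $|\beta|\le K$, and*
$$\beta^\star\in\mathcal B:=\{\beta:|\beta|\le\min(K,C_2d^{-1/2})\}.$$
*For $\beta\in\mathcal B$ and $|a|=1$,*
$$\|a^\top U(\beta)\|_4\le Cd^{-1/2},\qquad E|U(\beta)|^2\le C\kappa/d .$$

**Remark 2.** The factor $d^{-1/2}$ is a longitudinal form of Bessel's inequality. A bounded outcome cannot be strongly correlated with each of many independent treatments. Thus both the pairwise effect and its score shrink in large clusters.

## 4. Estimation

### 4.1 A Corrected Estimator

For simplicity let $M=2n$, and divide the clusters into two halves. Fix a contrast $c$ with $|c|=1$, and put $\theta=Q^{-1}c$. An index $m$ denotes evaluation in cluster $m$, and $Q_m(\beta)=\langle Ze^{-f^\top\beta}ff^\top\rangle_m$.

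**Step 1: pilot.** Run projected stochastic approximation (Nemirovski et al., 2009) through the first half. Starting from $\beta_1=\theta_1=0$, set
$$\beta_{i+1}=\Pi_{\mathcal B}\Big\{\beta_i+\frac{2}{c_1i}U_i(\beta_i)\Big\},\qquad 
\theta_{i+1}=\Pi_K\Big\{\theta_i+\frac{2}{c_1i}\big(c-Q_i(\beta_i)\theta_i\big)\Big\}.$$
Here $\Pi_{\mathcal B}$ and $\Pi_K$ project onto $\mathcal B$ and onto the ball of radius $K$. Call the final iterates $\tilde\beta$ and $\tilde\theta$.

**Step 2: correction.** Let $\eta=1/C_1$. For a cluster $m$ in the second half, define $B_0^m=\eta U_m(\tilde\beta)$ and, for $k\ge1$, the multilinear map
$$B_k^m[u_1,\dots,u_k]=\mathbf 1\{k=1\}u_1+\frac{\eta(-1)^k}{k!}\Big\langle Ze^{-f^\top\tilde\beta}f\prod_{i=1}^kf^\top u_i\Big\rangle_m .$$
Let $B_k$ be its expectation given the first half. The pilot error $\delta=\beta^\star-\tilde\beta$ solves
$$\delta=\delta+\eta\Psi(\tilde\beta+\delta)=\sum_{k\ge0}B_k[\delta,\dots,\delta]. \tag{2}$$

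Repeated substitution in (2) produces one term for each finite rooted tree with ordered children. For such a tree $\mathfrak t$, let $|\mathfrak t|$ be its number of vertices and $k(w)$ the number of children of vertex $w$. Place a $k(w)$-linear map at each vertex. Working from the leaves, apply each map to the vectors returned by its children. The vector returned by the root is the *value* of the tree.

Let $\widehat x_{\mathfrak t}$ be the average value of $\mathfrak t$ over all assignments of distinct second-half clusters $m(w)$ to its vertices, with $B^{m(w)}_{k(w)}$ placed at $w$. With $L=\lceil(C_1/c_1)\log M\rceil$, define
$$\hat\beta^{(1)}=\tilde\beta+\sum_{|\mathfrak t|\le L}\widehat x_{\mathfrak t},\qquad 
\hat\sigma^2_{(1)}=\frac dn\sum_{m=n+1}^{2n}\{\tilde\theta^\top U_m(\tilde\beta)\}^2 .$$

**Step 3: averaging.** Exchange the halves and average the two results to obtain $\hat\beta$ and $\hat\sigma^2$. The estimator $\hat\beta$ does not depend on $c$ or $\lambda$.

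**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $M\to\infty$, and*
$$\min\{q,\ d\lambda\log M\}=o(M). \tag{3}$$
*Then, for any deterministic sequence of unit contrasts $c$,*
$$\sqrt{Md}\;c^\top(\hat\beta-\beta^\star)=\sqrt{\frac dM}\sum_{m=1}^Mc^\top Q^{-1}U_m(\beta^\star)+O_p\Big(\sqrt{\frac\kappa M}\Big). \tag{4}$$
*The variance $\sigma^2=d\,c^\top Q^{-1}WQ^{-1}c$ is at most $C$, and $\hat\sigma^2-\sigma^2=O_p(\sqrt{\kappa/M})$. If $M\sigma^4/\kappa\to\infty$, in particular if $\sigma$ is bounded away from zero, then*
$$\sqrt{Md}\;c^\top(\hat\beta-\beta^\star)/\hat\sigma\ \to\ N(0,1)\quad\text{in distribution}.$$

The proof is in Sections 7.2–7.4. Section 7.6 gives a randomized polynomial-time version with the same guarantees.

### 4.2 Direct Effect Estimation

With $d=1$, Theorem 1 yields Wald intervals for $q=o(M)$, whatever the cluster sizes, study length and within-cluster dependence. By Lemma 1, moderators that are independent across members permit $q=o(MG/\log M)$. Independence across times as well permits $q=o\{MG(T-\Delta+1)/\log M\}$, which is within a logarithm of the total number of records. These independence conditions concern only the moderators, and outcomes may remain arbitrarily dependent.

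### 4.3 Pairwise Indirect Effect Estimation

For clusters of size $G$ and $q=o(M)$, take $d=G-1$. Every contrast is then estimated with error $O_p[\{M(G-1)\}^{-1/2}]$, even with persistent effect heterogeneity between clusters. Taking $d=1$ instead gives the root-$M$ expansion whenever $\lambda\log M=o(M)$.

### 4.4 Connection to C-EMEE

For a fixed cluster distribution, $d=1$ and $\mu=\exp(g_t^\top\alpha^\star)$, the leading term of (4) is that of C-EMEE. The correction therefore costs no asymptotic precision in SWD's setting.

The constants in the proof are uniform in $\mu$. A bounded working prediction may thus be learned by any method from $o(M)$ clusters set aside, and the theorem applied conditionally on those clusters.

When $d=1$, the proof uses only Assumption 1, the bounds in Assumption 2 and boundedness of the weights. It therefore also covers dependent randomization within clusters, with SWD's joint-probability weights, provided these are bounded.

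## 5. Analytical Scenarios

The following models satisfy Assumptions 1 and 2 for a sufficiently large absolute constant $K$. All have $\Delta=1$ and working prediction $\mu=1/2$.

**Scenario I: irrelevant moderators.** Let $G=T=1$ and $p=\tilde p=1/3$. Take $A$, $Y\sim\text{Bernoulli}(1/2)$ and $X\sim N(0,I_{q-1})$ independent, and $f=(1,X^\top)^\top$. Then $\beta^\star=0$, and the intercept has $\sigma^2=9/2$. C-EMEE estimates $\mu$ with the correctly specified control $g=1$.

**Scenario II: cluster-level moderators.** Let $G$ and $T$ be arbitrary, $p=1/2$ and $\omega=1/4$. Each cluster has a fair sign $D$ and an independent $V\sim N(\nu,\Sigma)$ in $\mathbb R^q$, where $|\nu|\le1/2$ and $\|\Sigma-I\|\le1/2$. Set $f=DV$ and $Y_{t,1,j}=\mathbf 1\{2A_{t,j}-1=D\}$. By Bayes' rule, the direct effect is exactly log-linear with $\beta^\star=2\Sigma^{-1}\nu$.

**Scenario III: majority interference.** Let $G=d+1$, $p=1/2$, $\omega=1/8$ and $f=1$. Each cluster has a sign $D$ with mean $b\in[0,1/2]$. Given $D$ and the treatments, outcomes are independent with success probabilities
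$$\tfrac12\Big\{1+D\operatorname{sgn}\sum_{j'\ne j}(2A_{t,j'}-1)\Big\}.$$

**Theorem 2.**

*(a) In Scenario I, if $q/\sqrt M\to a\in(0,\infty)$, then $\sqrt M$ times the C-EMEE intercept converges in distribution to $N(-3a/4,\,9/2)$.*

*(b) In Scenario II, let $c$ be the first coordinate vector. If $q/M\not\to0$, no estimator $\check\beta_1$ satisfies $\sqrt M(\check\beta_1-\beta_1^\star)/\sigma\to N(0,1)$ along every sequence of laws. If $q\to\infty$ and $q\le M$, no estimator satisfies (4) with remainder $o_p(\sqrt{q/M})$ along every sequence of laws.*

*(c) In Scenario III, no estimator of the indirect effect has error $o_p\{(Md)^{-1/2}\}$ along every sequence of laws.*

Theorem 1 and part (b) together show that the direct-effect limit law of SWD is attainable throughout the nondegenerate model **if and only if $q=o(M)$**. The mixture argument for (b) adapts a device used for linear regression by Cai and Guo (2017).

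## 6. Discussion

The fixed-dimension restriction in the theory of C-EMEE can be replaced by $q=o(M)$ once the estimator is corrected, and no weaker condition on $q$ alone suffices. Variation of moderators within clusters permits larger models still.

The results have limits. The sub-Gaussian condition excludes some designs, such as indicators for a growing number of rare categories. The tuning constants require a known bound $K$. The computation is polynomial, but its exponent depends on $C_1/c_1$, and we have not studied finite-sample performance. We also do not know whether the logarithm in the leverage branch of (3) can be removed.

## 7. Supporting Information

Throughout, $\tau=d^{-1/2}$. For a record-level variable $x$, let $\|x\|_{k,*}=(E\langle|x|^k\rangle)^{1/k}$. Assumption 2 gives $0\le Z\le C$ and
$$\|u^\top f\|_{k,*}\le C\sqrt k\,|u|,\qquad \|e^{-f^\top\beta}\|_{8,*}\le C\quad(|\beta|\le3K). \tag{5}$$
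Since $|\langle xf\rangle|^2\le\|\langle ff^\top\rangle\|\langle x^2\rangle$, the Jensen and Cauchy–Schwarz inequalities give
$$\|\langle x\rangle\|_4\le\|x\|_{4,*},\qquad E|\langle xf\rangle|^2\le\lambda\|x\|_{4,*}^2. \tag{6}$$

### 7.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The bound $\lambda\le Cq$ follows from $\|\langle ff^\top\rangle\|\le\langle|f|^2\rangle$ and (5). In particular, $\lambda\le C\kappa$.

For $N$ independent feature vectors satisfying the exponential bound, $E\exp\{\sum_i(u^\top f_i)^2/K^2\}\le2^N$ for every unit $u$. A union bound over a $1/4$-net of at most $9^q$ points gives
$$P\Big\{\Big\|\sum_if_if_i^\top\Big\|>2K^2(N\log2+q\log9+x)\Big\}\le e^{-x}.$$
Integrate this tail. Taking $N=G$ and applying Minkowski's inequality over times proves the second claim. Taking $N=G(T-\Delta+1)$ proves the third. ∎

*Proof of Lemma 2.* By (5), $Q(\beta)\preceq CI$ for $|\beta|\le3K$. Cauchy–Schwarz gives
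$$(u^\top Qu)^2\le\{u^\top Q(\beta)u\}\{u^\top Q(2\beta^\star-\beta)u\}.$$
Hence $Q(\beta)\succeq c_1I$ for $|\beta|\le K$. It also follows that $Q(\beta)\succ0$ everywhere, so $\beta^\star$ is the only root of $\Psi$.

The inequality $|e^{-x}-e^{-y}|\le|x-y|(e^{-x}+e^{-y})$ and Hölder's inequality show that, for $|\beta|,|\beta'|\le K$ and $|a|=1$,
$$\|a^\top\{U(\beta)-U(\beta')\}\|_4+\|Q(\beta)-Q(\beta')\|\le C|\beta-\beta'|. \tag{7}$$

We next show that $\|a^\top U(0)\|_4\le C\tau$. For $d=1$ this follows from (5) and (6). For the indirect effect, fix $(t,j)$ and $H_t$-measurable numbers $v_{j'}$, and consider
$$\mathcal M=\sum_{j'\ne j}v_{j'}\frac{A_{t,j'}-p_{t,j'}}{p_{t,j'}(1-p_{t,j'})}W_{t,\Delta,j'}.$$
Reveal the data chronologically, one treatment at a time. The first random factor of each summand has conditional mean zero, and each later factor has conditional mean one. Thus $\mathcal M$ is the final value of a martingale started at zero, in which member $j'$ contributes $\Delta$ increments bounded by $C|v_{j'}|$. Azuma's inequality gives $E(\mathcal M^4\mid H_t)\le C(\sum v_{j'}^2)^2$, so
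$$E\Big[\Big(\frac{\mathcal M}{G-1}\Big)^4\,\Big|\,H_t\Big]\le\frac{C\tau^4}{G-1}\sum_{j'\ne j}v_{j'}^4 .$$
The variable $a^\top U(0)$ is an average over $(t,j)$ of bounded multiples of two such normalized sums, with $v=\omega a^\top f$ and $v=\omega\mu a^\top f$. Jensen's inequality and (5) prove the claim.

It follows that $c_1|\beta^\star|^2\le\beta^{\star\top}\Psi(0)\le C\tau|\beta^\star|$, so $\beta^\star\in\mathcal B$. The fourth-moment bound on $\mathcal B$ now follows from (7). Finally, $E|U(\beta)|^2$ is at most $Cq\tau^2$ by summing over coordinates, and at most $C\lambda$ by (6). ∎

### 7.2 The Pilot Estimators

If a nonnegative sequence satisfies $e_{i+1}\le(1-2/i)e_i+v/i^2$ for $i\ge1$, then induction gives $e_{i+1}\le v/i$.

Let $e_i=E|\beta_i-\beta^\star|^2$. Projection does not increase the distance to $\beta^\star$, and $(\beta-\beta^\star)^\top\Psi(\beta)\le-c_1|\beta-\beta^\star|^2$ on $\mathcal B$. By Lemma 2,
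$$e_{i+1}\le(1-4/i)e_i+C\kappa\tau^2/i^2,$$
so $e_i\le C\kappa\tau^2/i$.

Let $e_i'=E|\theta_i-\theta|^2$. We have $c-Q(\beta_i)\theta_i=-Q(\beta_i)(\theta_i-\theta)+\{Q-Q(\beta_i)\}\theta$. Then (6) and (7) give
$$e'_{i+1}\le\Big(1-\frac4i\Big)e_i'+\frac Ci\sqrt{e_ie_i'}+\frac{C\kappa}{i^2}\le\Big(1-\frac2i\Big)e_i'+\frac{C\kappa}{i^2}.$$
Consequently,
$$E|\delta|^2\le C\kappa\tau^2/n,\qquad E|\tilde\theta-\theta|^2\le C\kappa/n. \tag{8}$$

### 7.3 A Variance Bound for Tree Statistics

Condition on the first half of the sample. The norm of a multilinear map is its largest output norm on real unit vectors, and $\|B_0\|=|B_0|$. Put $\dot B_k^m=B_k^m-B_k$ and $\rho=1-c_1/C_1\in[1/2,1)$.

By (5) and Hölder's inequality, the product of $Ze^{-f^\top\tilde\beta}$ with at most $k+1$ factors $f^\top u_i$, $|u_i|=1$, has $\|\cdot\|_{4,*}$ norm at most $C(C\sqrt{k+1})^{k+1}$. After division by $k!$, this is at most $C/(k+1)$. Together with Lemma 2, this gives
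$$\|B_0\|\le|\delta|,\qquad\|B_1\|\le\rho,\qquad\|B_k\|\le C\quad(k\ge2). \tag{9}$$
Using (6) as well, we obtain for deterministic unit vectors $a,u_1,\dots,u_k$ that
$$E(a^\top\dot B_k^m[u_1,\dots,u_k])^2\le s_k^2,\qquad E|\dot B_k^m[u_1,\dots,u_k]|^2\le\kappa s_k^2, \tag{10}$$
where $s_0=C\tau$ and $s_k=C/(k+1)$ for $k\ge1$.

Substituting $B_k^m=B_k+\dot B_k^m$ at every vertex gives
$$c^\top\widehat x_{\mathfrak t}=\sum_{\mathcal I\subseteq\mathfrak t}\mathbb U_{\mathfrak t,\mathcal I}.$$
In $\mathbb U_{\mathfrak t,\mathcal I}$, the vertices in $\mathcal I$ carry centered maps, averaged over assignments of distinct clusters. The other vertices carry population maps. Define
$$\operatorname{wt}(\mathfrak t,\mathcal I)=\tau^{\#\{\text{leaves in }\mathcal I\}}\prod_{w\notin\mathcal I}\|B_{k(w)}\|,\qquad\kappa_r=\min(q+r,\ r\kappa).$$

**Lemma 3.** *There is a constant $C_3$, depending only on $K$, such that for $|\mathfrak t|\le L\le n/2$ and $r=|\mathcal I|\ge1$,*
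$$\|\mathbb U_{\mathfrak t,\mathcal I}\|_2\le C_3^r\operatorname{wt}(\mathfrak t,\mathcal I)\,n^{-1/2}(\kappa_r/n)^{(r-1)/2}.$$

*Proof.* Abbreviate the weight to $\operatorname{wt}$. Let $\phi(O_1,\dots,O_r)$ be the kernel of $\mathbb U_{\mathfrak t,\mathcal I}$, where $O_i$ denotes the data of a cluster. It has mean zero in each argument, so terms based on different sets of clusters are orthogonal. Therefore
$$E\mathbb U_{\mathfrak t,\mathcal I}^2=\frac{\mathcal S}{n(n-1)\cdots(n-r+1)}\le\Big(\frac2n\Big)^r\mathcal S,$$
where, summing over permutations $\varpi$ of $\{1,\dots,r\}$,
$$\mathcal S=\sum_\varpi E\{\phi(O_1,\dots,O_r)\phi(O_{\varpi(1)},\dots,O_{\varpi(r)})\}.$$
We bound $\mathcal S$ in two ways.

*First bound.* Disjoint subtrees have independent values. By (10) and induction from the leaves, the mean squared norm of a subtree's value is at most a product over its vertices. The factor is $\kappa s_{k(w)}^2$ for $w\in\mathcal I$ and $\|B_{k(w)}\|^2$ otherwise.

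Choose $w_0\in\mathcal I$ with no ancestor in $\mathcal I$, and condition on the clusters at the other vertices. Then $\phi=a^\top\dot B_{k(w_0)}[u_1,\dots,u_{k(w_0)}]$, where the $u_i$ are the values of the children of $w_0$. The norm $|a|$ is at most the product of the norms of the maps at the ancestors of $w_0$ and of the values of the subtrees branching off that path. Applying the first inequality of (10) at $w_0$ saves one factor $\kappa$. Thus $E\phi^2\le C^{2r}\operatorname{wt}^2\kappa^{r-1}$, and
$$\mathcal S\le r!\,E\phi^2\le C^{2r}\operatorname{wt}^2(r\kappa)^{r-1}. \tag{11}$$

*Second bound.* The collection $(\dot B_0^m,\dots,\dot B_L^m)$ is a centered, square-integrable vector in a finite-dimensional space. Diagonalizing its covariance gives
$$\dot B_k^m=\sum_i\zeta_i(O_m)\,\Gamma_k^i\qquad(0\le k\le L),$$
with deterministic real maps $\Gamma_k^i$ and centered orthonormal real variables $\zeta_i$. By multilinearity,
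$$\phi=\sum_{i_1,\dots,i_r}\Phi_{i_1\dots i_r}\,\zeta_{i_1}(O_1)\cdots\zeta_{i_r}(O_r),\qquad 
\mathcal S=\sum_\varpi\sum_{i_1,\dots,i_r}\Phi_{i_1\dots i_r}\Phi_{i_{\varpi(1)}\dots i_{\varpi(r)}}$$
for real coefficients $\Phi$.

Let $z_i$ be independent standard complex Gaussian variables, and put $\mathcal P(z)=\sum\Phi_{i_1\dots i_r}z_{i_1}\cdots z_{i_r}$. Monomials are orthogonal, with $E|z^\alpha|^2=\alpha!$ for each multi-index $\alpha$. Hence
$$\mathcal S=E|\mathcal P(z)|^2=r^{-1}E|\nabla\mathcal P(z)|^2. \tag{12}$$
Moreover, $\mathcal P(z)$ is $c^\top$ times the value of the tree with the Gaussian map $\Gamma_{k(w)}(z)=\sum_iz_i\Gamma^i_{k(w)}$ at each $w\in\mathcal I$.

Put $N_k(z)=\|\operatorname{Re}\Gamma_k(z)\|+\|\operatorname{Im}\Gamma_k(z)\|$. For real unit vectors, (10) says that $\sum_i(a^\top\Gamma_k^i[u_1,\dots,u_k])^2\le s_k^2$. So $N_k(y)\le2s_k$ for every complex unit vector $y$. Differentiate $\mathcal P$ in direction $y$, split each complex map into real and imaginary parts, and take the supremum over $y$. This gives
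$$|\nabla\mathcal P(z)|\le\prod_{w\notin\mathcal I}\|B_{k(w)}\|\ \sum_{w\in\mathcal I}2s_{k(w)}\prod_{w'\in\mathcal I\setminus\{w\}}N_{k(w')}(z). \tag{13}$$

The norm of a real $(k+1)$-linear form is at most twice its largest absolute value on a product of $1/(2k+2)$-nets of the sphere. Such a product can be chosen with at most $(4k+5)^{(k+1)q}$ points. At each point, the forms defined by the real and imaginary parts of $\Gamma_k(z)$ are centered Gaussian with variance at most $s_k^2$. The Gaussian tail bound and a union bound give
$$\|N_k(z)\|_{2r}\le C(k+1)s_k\sqrt{q+r}.$$
Apply Hölder's inequality to the products in (13); no independence among their factors is needed. With (12), and absorbing powers of $r$ into $C^r$, we obtain
$$\mathcal S\le C^{2r}\operatorname{wt}^2(q+r)^{r-1}. \tag{14}$$
Bounds (11) and (14) prove the lemma. ∎

### 7.4 Proof of Theorem 1

We use one counting fact. Fix $\bar\rho<1$ and $\bar C$. If $a_k\ge0$, $a_1\le\bar\rho$, $a_k\le\bar C$ for $k\ge2$, and $a_0$ is small enough in terms of $\bar\rho$ and $\bar C$, then
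$$\sum_{\mathfrak t}\prod_{w\in\mathfrak t}a_{k(w)}\le\frac{2a_0}{1-\bar\rho}. \tag{15}$$
Indeed, the sums over trees of bounded height are the iterates of $y\mapsto\sum_ka_ky^k$ started at zero. This map is at most $a_0+\bar\rho y+\bar Cy^2/(1-y)$, so it preserves $[0,2a_0/(1-\bar\rho)]$ for small $a_0$.

Let $\epsilon=\sqrt{\kappa/n}+|\delta|/\tau$. By (8), $\epsilon=O_p(\sqrt{\kappa/M})$. Condition (3) implies $\kappa/n\to0$ and $\kappa_L/n\to0$. For any small constant $\epsilon_1>0$, we may therefore condition on a first half for which
$$\epsilon\le\epsilon_1,\qquad\sqrt{\kappa_L/n}\le\epsilon_1,$$
since this event has probability tending to one. We divide the pairs $(\mathfrak t,\mathcal I)$ into three groups.

*Terms with $\mathcal I=\emptyset$.* Let $x_{\mathfrak t}$ be the value of $\mathfrak t$ with population maps at all vertices. By (9) and (15), $x=\sum_{\mathfrak t}x_{\mathfrak t}$ converges absolutely. Grouping trees by the number of children of the root gives
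$$x=\sum_kB_k[x,\dots,x]=x+\eta\Psi(\tilde\beta+x).$$
The second equality follows by expanding the exponential, which sub-Gaussianity justifies. The root of $\Psi$ is unique, so $x=\delta$.

Now apply (15) with $a_k=\rho^{-1/2}\|B_k\|$. Since $\rho^L\le1/M$,
$$\Big|\sum_{|\mathfrak t|\le L}x_{\mathfrak t}-\delta\Big|\le C\rho^{L/2}|\delta|\le\frac{C\tau\epsilon}{\sqrt n}. \tag{16}$$

*Terms in which $\mathfrak t$ is a path and $\mathcal I$ consists of its leaf.* Let $\bar U$ be the average score over the second half. Since $B_1=I-\eta Q(\tilde\beta)$, these terms sum to
$$c^\top(I-B_1^L)Q(\tilde\beta)^{-1}\{\bar U(\tilde\beta)-\Psi(\tilde\beta)\}.$$
The difference between this expression and $\theta^\top\bar U(\beta^\star)$ is an average of $n$ independent centered variables. By Lemma 2 and (7), its standard deviation is at most
$$\frac{C\{\tau(|\delta|+M^{-1})+|\delta|\}}{\sqrt n}\le\frac{C\tau\epsilon}{\sqrt n}. \tag{17}$$

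*All other terms.* Let $r=|\mathcal I|\ge1$, and let $l$ be the number of leaves outside $\mathcal I$. The preceding group is exactly the case $r=1$, $l=0$, so here $r+l\ge2$. Let $\Omega$ be the product of $\|B_{k(w)}\|$ over the non-leaf vertices outside $\mathcal I$. Every tree has a leaf, $\tau\le1$ and $\|B_0\|\le\tau\epsilon$. Hence $\operatorname{wt}\le\tau\epsilon^l\Omega$.

If $l\ge1$, keep one factor $\epsilon$ from this weight. If $l=0$, then $r\ge2$, and we bound one factor in Lemma 3 by $\sqrt{\kappa_r/n}\le\sqrt r\,\epsilon\le2^r\epsilon$. The remaining $r+l-2$ small factors are each at most $\epsilon_1$. Thus
$$\|\mathbb U_{\mathfrak t,\mathcal I}\|_2\le\frac{\tau\epsilon}{\epsilon_1^2\sqrt n}\,(2C_3\epsilon_1)^r\epsilon_1^l\,\Omega .$$
The sum of $(2C_3\epsilon_1)^r\epsilon_1^l\Omega$ over all subsets $\mathcal I$ equals $\prod_wa_{k(w)}$, where
$$a_0=(1+2C_3)\epsilon_1,\qquad a_k=\|B_k\|+2C_3\epsilon_1\quad(k\ge1).$$
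Choose $\epsilon_1$, depending only on $K$, so that $a_1\le(1+\rho)/2$ and (15) applies. The terms of this group then have total $L^2$ norm at most $C\tau\epsilon/\sqrt n$.

Combining this with (16) and (17) gives
$$c^\top(\hat\beta^{(1)}-\beta^\star)=\theta^\top\bar U(\beta^\star)+O_p(\tau\sqrt\kappa/M).$$
The same holds with the halves exchanged, and averaging proves (4).

*Studentization.* Lemma 2 gives $\sigma^2\le C$, and shows that $\hat\sigma^2_{(1)}$ has conditional variance at most $C/n$. By Lemma 2 and (7), its conditional mean differs from $\sigma^2$ by at most $C(|\tilde\theta-\theta|+|\delta|/\tau)$. Thus (8) gives $\hat\sigma^2-\sigma^2=O_p(\sqrt{\kappa/M})$.

The fourth-moment Lyapunov ratio of the sum in (4) is at most $C/(M\sigma^4)$. If $M\sigma^4/\kappa\to\infty$, this ratio vanishes, the remainder in (4) is $o_p(\sigma)$, and $\hat\sigma/\sigma\to1$ in probability. ∎

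### 7.5 Proof of Theorem 2

**Part (a).** Let $n_1$ be the number treated, and let $\bar Y_1,\bar Y_0$ be the outcome means in the two arms. Let $\mathbb P_+$ denote the average over the $n_+$ observations with $A=Y=1$. Define
$$F(b)=\log\mathbb P_+e^{-X^\top b},\qquad u=\mathbb P_+X,\qquad v=\frac1{n_1\bar Y_0}\sum_m\Big\{A_m\bar Y_0+\tfrac12(1-A_m)(Y_m-\bar Y_0)\Big\}X_m .$$
The C-EMEE equations make the residuals $Ye^{-Af^\top\beta}-e^\alpha$ orthogonal to $1$ and to $(A-1/3)f$. They are equivalent to $e^{\hat\alpha}=\bar Y_0$ together with
$$\nabla F(\hat b)+v=0,\qquad\hat\beta_0=\log(\bar Y_1/\bar Y_0)+F(\hat b),$$
where $\hat b$ is the slope vector and $\hat\beta_0$ the intercept.

Given treatments and outcomes, $u$ and $v$ are centered isotropic Gaussian vectors. Summing their squared coefficients gives
$$|u|^2=\{6+o_p(1)\}q/M,\qquad|v|^2=\{9/2+o_p(1)\}q/M .$$
We have $\max_m|X_m|=O_p(M^{1/4})$ and $\|\mathbb P_+XX^\top-I\|=o_p(1)$. Chevet's inequality bounds the expected $\ell_2\to\ell_3$ norm of an $n_+\times(q-1)$ standard Gaussian matrix by $\sqrt q+Cn_+^{1/3}$. Hence $\sup_{|y|=1}\mathbb P_+|X^\top y|^3=O_p(1)$.

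Taylor expansion now gives, uniformly on $|b|\le C'M^{-1/4}$ for any fixed $C'$,
$$F(b)=-u^\top b+\tfrac12|b|^2+o_p(M^{-1/2}).$$
With probability tending to one, $F(b)+v^\top b$ is strictly convex. Comparing its value at $u-v$ with its values on small spheres around that point shows that its minimizer exists and satisfies $|\hat b-(u-v)|=o_p(M^{-1/4})$. Therefore
$$F(\hat b)=\tfrac12(|v|^2-|u|^2)+o_p(M^{-1/2})=-\frac{3q}{4M}+o_p(M^{-1/2}).$$
Finally, $\sqrt M\log(\bar Y_1/\bar Y_0)\to N(0,9/2)$ by the delta method.

**Part (b).** The data are equivalent to $V_1,\dots,V_M$ together with independent signs and treatments whose law is fixed. Write $V^{(1)}$ for the first coordinate of $V$, and $\bar V$ for its sample mean. Direct calculation gives $U(0)=V/4$ and $Q=(\Sigma+\nu\nu^\top)/8$. By (7),
$$\|\theta^\top U(\beta^\star)-2V^{(1)}\|_2\le C(|\nu|+\|\Sigma-I\|). \tag{18}$$

Let $P_0$ have $\nu=0$ and $\Sigma=I$. Put $q'=\min(q,M)-1$ and $h=\sqrt{q'}/M$. Draw $\gamma\in\mathbb R^{q-1}$ with its first $q'$ coordinates independent and uniform on $\{\pm\sqrt{h/q'}\}$, and the rest zero. Let $P_\gamma$ have
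$$\nu=\begin{pmatrix}0\\\gamma\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&\gamma^\top\\\gamma&I\end{pmatrix}.$$
Under every $P_\gamma$, we have $V^{(1)}\sim N(0,1)$ and $\beta_1^\star=-2h/(1-h)$.

Given $V^{(1)}=x$, the other coordinates are $N\{(1+x)\gamma,\,I-\gamma\gamma^\top\}$. By Mehler's formula, the one-cluster likelihood ratio is
$$\ell_\gamma(x,y)=\sum_{k\ge0}\frac{|\gamma|^k}{k!}\mathrm{He}_k(1+x)\,\mathrm{He}_k(\gamma^\top y/|\gamma|),$$
where $\mathrm{He}_k$ are the probabilists' Hermite polynomials. Put $\varrho=\gamma^\top\gamma'$. Orthogonality and $\mathrm{He}_k(1+x)=\sum_i\binom ki\mathrm{He}_{k-i}(x)$ give, for small $h$,
$$E_0\ell_\gamma\ell_{\gamma'}=\sum_k\varrho^k\sum_{i\le k}\binom ki\frac1{i!}=\frac{e^{\varrho/(1-\varrho)}}{1-\varrho}\le e^{2\varrho+Ch^2}.$$
Let $\bar P$ be the mixture of the $M$-cluster laws over $\gamma$. Averaging over independent $\gamma,\gamma'$ bounds the second moment of its likelihood ratio by
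$$\exp(CMh^2+2M^2h^2/q')\le e^{C+2}.$$
Thus $\bar P$ is contiguous to the $M$-cluster null law. Note also that convergence along every sequence of laws is uniform in $\gamma$, so it carries over to $\bar P$.

*The remainder.* Suppose that $q\to\infty$, $q\le M$, and an estimator satisfies (4) with remainder $o_p(\sqrt{q/M})$ along every sequence. Under the null, $\check\beta_1-2\bar V=o_p(h)$, and contiguity gives the same under $\bar P$. Under $P_\gamma$, the variable inside the norm in (18) is centered, so
$$\check\beta_1-2\bar V=-\frac{2h}{1-h}+O_p(\sqrt{h/M})+o_p(h).$$
Since $Mh\to\infty$, the right side is $-2h+o_p(h)$. This is a contradiction.

*The limit law.* Pass to a subsequence on which $q/M$ is bounded away from zero, and suppose the stated normal limit holds along every sequence. Consider $\nu=bc/\sqrt M$ and $\Sigma=I$ for fixed real $b$. By (18), $\sigma\to2$, so $\Xi_M=\sqrt M\check\beta_1/2\to N(b,1)$.

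The log likelihood ratio against the null is $bN_M-b^2/2$, where $N_M=\sqrt M\,\bar V$. By Le Cam's third lemma, any subsequential null limit $(\Xi,N)$ of $(\Xi_M,N_M)$ satisfies $E(\Xi e^{bN-b^2/2})=b$. Differentiating at zero gives $E(\Xi N)=1$. Both variables are standard normal, so $\Xi=N$.

Thus $\Xi_M-N_M\to0$ in probability under the null, and hence under $\bar P$. Since $N_M\sim N(0,1)$ under $\bar P$, we get $\Xi_M\to N(0,1)$ there. But the assumed limit and (18) also give $\Xi_M+\sqrt Mh/(1-h)\to N(0,1)$ under $\bar P$. This is impossible, because $\sqrt Mh$ is bounded away from zero.

**Part (c).** Let $\mathcal R$ be a sum of $d$ independent fair signs, and put $\iota=E|\mathcal R|/d$. Since $E\mathcal R^2=d$ and $E\mathcal R^4\le3d^2$, Hölder's inequality gives $\iota\ge(3d)^{-1/2}$. By symmetry, $m_a=\{1+b(2a-1)\iota\}/2$, so
$$\beta^\star=\log\frac{1+b\iota}{1-b\iota}\ge\frac{2b}{\sqrt{3d}}.$$
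Compare $b=0$ with $b=M^{-1/2}$. Even if the cluster signs are observed, the likelihood ratio has second moment $(1+b^2)^M\le e$, so the second law is contiguous to the first. Their effects differ by at least $2(3Md)^{-1/2}$. No estimator can therefore have error $o_p\{(Md)^{-1/2}\}$ under both. ∎

### 7.6 Computation

The averages $\widehat x_{\mathfrak t}$ can be approximated by color-coding (Alon, Yuster and Zwick, 1995). For a tree with $v$ vertices, color the clusters independently and uniformly with $v$ colors. In the average defining $\widehat x_{\mathfrak t}$, give weight $v^v/v!\le e^v$ to assignments whose colors are distinct, and weight zero to the others. Given the data, the result is unbiased for $\widehat x_{\mathfrak t}$.

It is computed by storing one vector for each subtree and each set of colors. Within a record, the children are combined one at a time, at cost $O(3^v)$ each once the inner products are available. There are at most $4^L$ trees, so the cost per coloring is polynomial in the size of the data.

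The weight depends only on the set of assigned clusters. In the orthogonal Hoeffding decomposition of the symmetrized kernel, each coefficient therefore lies between zero and $e^v$ times its unweighted value. The $L^2$ norm of a contrast thus increases by a factor of at most $e^v$.

On the event used in Section 7.4, the bounds there give $\sum_{|\mathfrak t|\le L}\|c^\top\widehat x_{\mathfrak t}\|_2\le C\tau$. Averaging $\lceil e^{2L}M^2\rceil$ independent colorings, a number polynomial in $M$, therefore adds error $O_p(\tau/M)$ to $c^\top\hat\beta$. This is absorbed by the remainder in (4).
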